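# Linear Action Values Are Enough: Minimax-Optimal Exploration without Linear Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the minimax regret in episodic reinforcement learning (RL) when the Q function of every policy is linear in a known feature map. This assumption is strictly weaker than that of a linear Markov decision process (linear MDP), because the Bellman backup of an estimated value function need not be linear. We give an online algorithm with regret $\tilde O(d\sqrt{H^3K}+\mathrm{poly}(d,H))$, where $d$ is the feature dimension, $H$ is the horizon and $K$ is the number of episodes. The leading term matches the lower bound for linear MDPs up to one logarithmic factor. The algorithm needs no simulator, and its guarantee does not depend on the number of states or actions. The result is statistical: the algorithm is not computationally efficient.

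## 1 Introduction

Most sharp guarantees for exploration with function approximation concern linear MDPs, whose rewards and transitions are linear in known features. In that model, optimism (Jin et al., 2020) and Langevin Monte Carlo (Ishfaq et al., 2024) have regret bounds of $\tilde O(d^{3/2}H^2\sqrt K)$. Variance-weighted regression attains the optimal leading term $d\sqrt{H^3K}$ (He et al., 2023; Agarwal et al., 2023). Ishfaq et al. (2024) ask for a better dependence on the horizon for randomized algorithms, and for extensions to more general settings.

One setting they cite asks only that the critic can represent the Q function of each policy. This condition, linear $Q^\pi$-realizability, is the natural assumption behind approximate policy iteration (Lattimore et al., 2020). Weisz et al. (2023) showed that it permits online learning, with $\tilde O(d^7H^{11}/\varepsilon^2)$ interactions for an $\varepsilon$-optimal policy. For linear MDPs, the leading term is $\tilde O(d^2H^3/\varepsilon^2)$ episodes. This leaves a basic question: do linear transitions improve the optimal rate?

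There is a reason to think they might. The optimal dependence on $H$ comes from bootstrapping, which divides the variance of the return among the steps. Under $Q^\pi$-realizability, bootstrapping is safe only at states where the choice of action matters, and the learner does not know which states those are. Testing an estimate from such states for bias appears to cost many times more than computing the estimate.

**Main contributions.** We show that linear transitions do not improve the leading term. Our algorithm, Certified Policy Elimination (CPE), has regret $\tilde O(d\sqrt{H^3K}+\mathrm{poly}(d,H))$. It builds on the state-skipping method of Weisz et al. (2023) and adds two ingredients.

- Before collecting the expensive data, CPE finds a *certificate* for every surviving policy. The certificate expresses that policy's value through a list of $\tilde O(dH)$ other policies. It is sound even when the current guess of the important states is too large. A policy without a certificate either extends the list or improves the guess.
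- The bias left by a certificate is the product of its residual and the error of a reference Q function. A reference of fixed accuracy $1/\mathrm{poly}(d,H)$ therefore removes the whole cost of finding certificates from the leading term.

The paper settles the statistical question only. CPE enumerates a policy class and is not a posterior sampling method. Its additive polynomial term is very large.

## 2 Preliminary

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\|\cdot\|$ for the Euclidean or operator norm. A *run* is a batch of episodes played with one policy, and a hat denotes an average over a run. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

We consider an episodic MDP with finite but arbitrarily large state and action sets, horizon $H$, and possibly random rewards $r_h\in[0,1]$. Each initial state is drawn independently from a fixed unknown distribution. Policies are Markov, and they may be randomized and depend on the step. Let $Q_h^\pi,V_h^\pi$ be the value functions of $\pi$ and let $J(\pi)$ be its expected return. A star marks an optimal policy. If $\pi^k$ is played in episode $k$, then
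$$\mathrm{gap}(\pi)=J(\pi^*)-J(\pi),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k).$$

**Definition 2.1 (Linear $Q^\pi$-realizability).** There are known maps $\phi_h(x,a)\in\mathbb R^d$ such that, for every policy $\pi$ and step $h$, we have $Q_h^\pi=\phi_h^\top\theta_h^\pi$ for some $\theta_h^\pi\in\mathbb R^d$.

**Normalization.** In the algorithm and the proofs, rewards are divided by $H$, so values lie in $[0,1]$. We add a step $0$ with one state, zero reward and a constant unit feature $\phi_0$, which leads to the initial distribution. Thus $J(\pi)=\phi_0^\top\theta_0^\pi$. All features at step $H+1$ are zero.

By Lemma D.1, we may change coordinates so that
$$\|\phi_h(x,a)\|\le1,\qquad \|u\|\le\sqrt d\,\max_{x,a}|\phi_h(x,a)^\top u|\quad\text{for }u\in\operatorname{span}\phi_h. \tag{1}$$
Coefficients of linear functions are taken in this span, so $\|\theta_h^\pi\|\le\sqrt d$. The same lemma gives an action distribution $q_{h,x}$ at each state with
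$$\phi_h(x,a)\phi_h(x,a)^\top\preceq d\,C_h(x)\ \text{ for all }a,\qquad C_h(x):=\mathbb E_{a\sim q_{h,x}}[\phi_h(x,a)\phi_h(x,a)^\top]. \tag{2}$$

**Parameters.** For a failure probability $\delta$ and a large absolute constant $C_0$, set
$$\iota=\log(2K/\delta),\qquad L=\lceil C_0(dH\iota)^7\rceil,\qquad \gamma=L^{-3},\qquad \alpha=K^{-4},$$
$$R=\lceil20d\iota\rceil,\qquad \kappa=(H+1)R,\qquad \beta=\sqrt{d+R},\qquad B=1+4\sqrt{\kappa(H+1)}.$$
We assume $K\ge L^{16}$, since our regret bound is trivial otherwise.

**Policy class.** Let $\mathcal W$ be an $\alpha$-net of the ball of radius $\sqrt d$, contained in that ball, with $|\mathcal W|\le K^{5d}$. A tuple $w\in\mathcal W^H$ defines the policy that maximizes $\phi_h(x,a)^\top w_h$, with fixed tie-breaking. Let $\Pi$ be this class, indexed by $w$. For a deterministic policy, write $\phi_h^\pi(x)=\phi_h(x,\pi_h(x))$.

The policy $\pi\circ_h\pi'$ follows $\pi$ through step $h$ and $\pi'$ afterwards. The class $\Pi$ is closed under this operation. Let $\pi^\dagger\in\Pi$ use the net points $w_h^\dagger$ closest to $\theta_h^*$. Then $V_h^*-V_h^{\pi^\dagger}\le2H\alpha$ at every state.

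## 3 Certified Policy Elimination for Reinforcement Learning

### 3.1 Skipping States

Let $G_1,\dots,G_H$ be positive definite matrices. Among the differences $\phi_h(x,a)-\phi_h(x,a')$, let $\Delta_h(x)$ have the largest $G_h^{-1}$-norm. Call $x$ *active* at step $h$ if this norm is at least $\alpha$. For an active state, define the unit vector
$$\psi_h(x)=G_h^{-1/2}\Delta_h(x)\big/\|\Delta_h(x)\|_{G_h^{-1}},$$
and put $\psi_h(x)=0$ otherwise.

Along a trajectory, $\chi_h$ indicates that $x_h$ is active, with $\chi_0=1$. Let $\tau_h$ be the first active step after $h$, or $H+1$ if there is none. The *gated* policy $\pi^G$ follows $\pi$ at active states and takes one fixed default action elsewhere. For $\mu,\pi\in\Pi$ and $h<\ell\le H$, define
$$m_h(\mu)=\mathbb E_{\mu^G}[\chi_h\phi_h(x_h,a_h)],\qquad p_{h\ell}(\mu,\pi)=\mathbb E_{\mu^G}[\chi_h\mathbf 1\{\tau_h=\ell\}\phi_\ell^\pi(x_\ell)].$$
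The first definition also applies to $h=H$.

### 3.2 Certificates

The evaluation routine uses matrices $\Sigma_h\succeq\lambda I$ and reference parameters $\bar\theta_h$. It has two modes. In *coarse* mode, $\lambda=1$, $\Sigma_h=I$ and $\bar\theta_h=0$. In *fine* mode, $\lambda=\gamma^2$, and Section 3.4 supplies the rest. Let $\bar\pi$ be greedy for $\bar\theta$, and define the temporal difference
$$X_h(\pi)=\chi_h\Big(\sum_{j=h}^{\tau_h-1}r_j+\phi^\pi_{\tau_h}(x_{\tau_h})^\top\bar\theta_{\tau_h}-\phi_h(x_h,a_h)^\top\bar\theta_h\Big).$$

A run of $\mu^G$ of length $N$ gives $\hat m_h(\mu)$, and $\hat p_{h\ell}(\mu,\pi)$ for all $\pi\in\Pi$. It also gives weights
$$v_h(\mu)=\tfrac1{H+1}\quad\text{(coarse)},\qquad v_h(\mu)=\tfrac1{H+1}+\hat{\mathbb E}[X_h(\bar\pi)^2]\quad\text{(fine)}.$$
The routine keeps a list $\mu_1,\dots,\mu_k$ with these estimates. Put
$$\zeta=\frac{4d\kappa}{\sqrt N},\qquad \omega=10d^2H^2\sqrt R\,\beta B\zeta,\qquad \Lambda_h=\zeta^2\Sigma_h+\sum_i\frac{\hat m_h(\mu_i)\hat m_h(\mu_i)^\top}{v_h(\mu_i)}.$$
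Vectors $y_0,\dots,y_H$ determine coefficients $c_{ih}=\hat m_h(\mu_i)^\top y_h/v_h(\mu_i)$ and residuals
$$\mathrm{res}_\ell=\sum_ic_{i\ell}m_\ell(\mu_i)-\mathbf 1\{\ell=0\}\phi_0-\sum_{h<\ell}\sum_ic_{ih}\,p_{h\ell}(\mu_i,\pi).$$
Define $\widehat{\mathrm{res}}_\ell$ in the same way from $\hat m$ and $\hat p$.

**Definition 3.1 (Certificate).** The vectors $y_0,\dots,y_H$ certify $\pi$ if
$$\sum_{h=0}^H\|y_h\|_{\Lambda_h}\le4\qquad\text{and}\qquad\|\widehat{\mathrm{res}}_\ell\|_{\Sigma_\ell^{-1}}\le\omega\ \text{ for all }0\le\ell\le H.$$

Whether $\pi$ has a certificate can be decided without playing $\pi$.

### 3.3 Cuts

Suppose the list covers the mean features of $\pi$, yet $\pi$ has no certificate. We will show that one of the following matrices then exposes a direction in which every $\theta_j^{\pi'}$ is small.

Given a continuation policy $\pi^\circ\in\Pi$ and a trajectory statistic $F$, let
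$$\nu_h[F]=\mathbb E_{(\pi\circ_h\pi^\circ)^G}[\chi_hF]-\sum_ic_{ih}\,\mathbb E_{(\mu_i\circ_h\pi^\circ)^G}[\chi_hF].$$
Let $Y_{\ell s}$ be coordinate $s$ of $\chi_\ell\Sigma_\ell^{-1/2}\phi_\ell^\pi(x_\ell)$. For $0\le h<j\le\ell\le H$ and $1\le s\le d$, define
$$Z_{j\ell s}=\begin{cases}Y_{\ell s},&j=\ell,\\-\chi_j\mathbf 1\{\tau_j=\ell\}Y_{\ell s},&j<\ell,\end{cases}\qquad M_{hj\ell s}=\nu_h\big[Z_{j\ell s}\,\psi_j(x_j)\psi_j(x_j)^\top\big].$$

**Algorithm 1: Evaluate$(\Pi',\pi^\circ,N,n)$**

1. Set $G_h=I$ for all $h$ and start with an empty list.
2. While some $\pi\in\Pi'$ has no certificate:
   - (a) Run $\pi^G$ for $N$ episodes.
   - (b) If $\sum_h\|\hat m_h(\pi)\|^2_{\Lambda_h^{-1}}/v_h(\pi)>1$, append $\pi$ to the list.
   - (c) Otherwise, set $y_h=\Lambda_h^{-1}\hat m_h(\pi)$. Run each policy appearing in $\nu_0,\dots,\nu_{H-1}$ for $N$ episodes. Take the matrix $\hat M_{hj\ell s}$ of largest norm, and a unit eigenvector $e$ attaining that norm. Add $gg^\top$ to $G_j$, where $g=G_j^{1/2}e$, and empty the list. We call this a *cut* at step $j$.
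3. Fix a certificate for each $\pi\in\Pi'$. Run each $\mu_i^G$ for $n$ new episodes, with averages $\hat{\mathbb E}_i$. Return
$$\hat J(\pi)=\phi_0^\top\bar\theta_0+\sum_{h,i}c_{ih}\,\hat{\mathbb E}_i[X_h(\pi)].$$

### 3.4 Localization

Fine mode keeps four objects across all its calls:

- the matrices $\Sigma_\ell$, initially $\gamma^2I$;
- sets $\mathcal C_\ell$, initially the ball of radius $\sqrt d$, with a chosen point $\bar\theta_\ell\in\mathcal C_\ell$;
- a class $\Pi_{\rm loc}$, initially $\Pi$;
- a collection of *probes*, initially empty.

**Algorithm 2: Screen$(\mu)$**

1. Run $\mu$ for $L^{13}$ episodes and let $\hat S_\ell=\hat{\mathbb E}[C_\ell(x_\ell)]$. If $\hat S_\ell\preceq\Sigma_\ell$ for all $0\le\ell\le H$, report success and stop.
2. Choose a violating $\ell$ and add $\hat S_\ell$ to $\Sigma_\ell$. Store the probe that follows $\mu$ before step $\ell$ and draws $a_\ell\sim q_{\ell,x_\ell}$.
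3. Call coarse Evaluate on the MDP that starts from the probe's next state. Use the class $\Pi$, any continuation, and $N=n=L^{14}$. Delete from $\Pi_{\rm loc}$ every policy whose estimate is more than $3\gamma^2$ below the best estimate.
4. Run the probe followed by the best-estimated policy for $L^{13}$ episodes. Let $\hat b=\hat{\mathbb E}[\phi_\ell(x_\ell,a_\ell)\sum_{j\ge\ell}r_j]$.
5. Intersect $\mathcal C_\ell$ with $\{\theta:\|\hat S_\ell\theta-\hat b\|\le15\sqrt d\gamma^2\}$ and choose a new $\bar\theta_\ell\in\mathcal C_\ell$. If $\ell\ge1$, delete from $\Pi_{\rm loc}$ the policies with $w_\ell\notin\mathcal C_\ell$. Report failure.

In line 3, we keep the horizon equal to $H$ by replacing steps $1,\dots,\ell$ with single states that have a constant feature and zero reward. This MDP also satisfies Definition 2.1.

In fine mode, Evaluate changes in three ways.

- It replaces $\Pi'$ by $\Pi'\cap\Pi_{\rm loc}$ throughout.
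- It screens each policy before running it in line 2. In line 2(c), it also screens each stored probe followed by $(\pi^\circ)^G$.
- After a failed screening, it empties the list and returns to the test in line 2.

### 3.5 The Full Algorithm

The fine estimates drive the elimination. A slower coarse sequence supplies continuation policies, which keep the regret of line 2(c) small. Let $i_0=\lceil3\log_2L\rceil$ and $i_{\max}=\lceil\frac12\log_2K\rceil$. After a call to Evaluate, write $\widehat{\mathrm{gap}}(\pi)=\max\hat J-\hat J(\pi)$.

**Algorithm 3: Certified Policy Elimination (CPE)**

1. Set $\Pi_0^c=\Pi_0^f=\Pi$ and choose any $\pi_0^\circ\in\Pi$.
2. For $i=0,\dots,i_{\max}-1$, let $\varepsilon=2^{-i}$ and $t=\max\{0,i-i_0\}$.
   - (a) If $t\ge1$, put $\eta=2^{1-t}$ and call coarse Evaluate$(\Pi^c_{t-1},\pi^\circ_{t-1},N,N)$ with $N=(64L/\eta)^2$. Let $\Pi^c_t$ contain the evaluated policies with $\widehat{\mathrm{gap}}\le9\eta/16$. Choose $\pi_t^\circ\in\Pi$ so that, for all $\pi\in\Pi_t^c$ and $0\le h\le H$, the policy $\pi\circ_h\pi_t^\circ$ lies in $\Pi^c_{t-1}$ and has $\widehat{\mathrm{gap}}\le3\eta/4$.
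   - (b) Call fine Evaluate$(\Pi_i^f,\pi_t^\circ,N,n)$ with
   $$N=\lceil(32L\gamma/\varepsilon)^2\rceil+L^6,\qquad n=\lceil2^{18}d\iota/\varepsilon^2\rceil+L^6.$$
   Let $\Pi^f_{i+1}$ contain the evaluated policies with $\widehat{\mathrm{gap}}\le3\varepsilon/16$.
3. Play any policy in $\Pi^f_{i_{\max}}$ in the remaining episodes.

The algorithm halts after $K$ episodes, wherever it is. If a required choice does not exist, it plays arbitrarily. We show that this happens with probability at most $\delta$.

## 4 Theoretical Analysis

This section uses the original reward scale.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Under Definition 2.1, for every $K\ge2$ and $\delta\in(0,1)$, CPE satisfies
$$\mathrm{Regret}(K)\le C\,d\sqrt{H^3K}\,\iota+CH(dH\iota)^{112}$$
with probability at least $1-\delta$, where $\iota=\log(2K/\delta)$.

Zhou et al. (2021) prove the matching lower bound. When $d$, $H$ and $K/(d^2H)$ exceed absolute constants, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some finite linear MDP with a fixed initial state. Linear MDPs satisfy Definition 2.1 (Jin et al., 2020). Taking $\delta=1/K$ therefore gives the following.

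**Corollary 4.2.** For $d,H$ above an absolute constant and $K$ above a fixed polynomial in $d$ and $H$, the minimax expected regret under linear $Q^\pi$-realizability is $\tilde\Theta(d\sqrt{H^3K})$.

Theorem 4.1 also shows that the uniform mixture of the played policies is $\varepsilon$-optimal after $\tilde O(d^2H^3/\varepsilon^2+\mathrm{poly}(d,H)/\varepsilon)$ episodes.

**Table 1.** Online guarantees with stochastic transitions, omitting logarithms and lower-order terms. The linear MDP bounds also allow adversarial initial states.

| Algorithm | Model | Guarantee | Computational tractability |
|---|---|---|---|
| LMC-LSVI (Ishfaq et al., 2024) | Linear MDP | Regret $d^{3/2}H^2\sqrt K$ | Yes |
| LSVI-UCB++ (He et al., 2023) | Linear MDP | Regret $d\sqrt{H^3K}$ | Yes |
| SkippyEleanor (Weisz et al., 2023) | Linear $Q^\pi$ | $d^7H^{11}/\varepsilon^2$ interactions | No |
| Optimistic-PSDP (Mhammedi, 2025) | Linear $Q^\pi$, $A$ actions | $\mathrm{poly}(d,H,A,1/\varepsilon)$ episodes | With a classification oracle |
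| CPE (this paper) | Linear $Q^\pi$ | Regret $d\sqrt{H^3K}$ | No |

**Remark 4.3.** The leading term comes from line 3 of fine Evaluate. In normalized units, it plays $\tilde O(dH)$ policies for $\tilde O(d/\varepsilon^2)$ episodes each. Finding these policies takes $\gamma^2\mathrm{poly}(d,H,\iota)/\varepsilon^2$ episodes, plus a term independent of $\varepsilon$. We choose $\gamma$ to cancel the polynomial. We have not optimized the additive term.

## 5 Conclusion and Future Work

Realizability of every policy's Q function gives the same leading-order minimax regret as linearity of the whole transition kernel. Three questions remain. The first is whether a polynomial-time method, such as one based on Langevin sampling, attains this rate. The second is the true size of the additive term. The third is whether the rate survives adversarial initial states.

## A Related Work

**Learning under $Q^\pi$-realizability.** Early guarantees require a simulator (Lattimore et al., 2020; Yin et al., 2022). Online, Mhammedi (2025) gives an oracle-efficient algorithm, and Ke et al. (2026) give an efficient one for deterministic dynamics. Tkachuk et al. (2024) and Zheng (2026) study the offline problem.

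**Comparison to Weisz et al. (2023).** Three ideas used here are theirs: skipping states where actions barely matter, the linearity of backups in Lemma B.1, and shrinking an ellipsoid after a failed consistency check. Their checks are applied to successive optimistic estimates. CPE instead certifies a whole policy class before estimating it. A later cut therefore never invalidates an earlier estimate, and localization makes the checks cheaper than the estimates.

**Other techniques.** Policy-averaged Bellman errors come from Jiang et al. (2017). Wagenmaker and Jamieson (2022) combine policy elimination with experiment design in linear MDPs. The identity behind certificates is a form of the doubly robust identity in off-policy evaluation (Uehara et al., 2020). We also use total variance bounds (Azar et al., 2017), reference values (Zhang et al., 2020) and variance weights (Zhou et al., 2021; He et al., 2023).

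## B Proof of the Regret Bound of CPE

Rewards are normalized from here on. Every call to Evaluate has $1/\lambda\le N\le K$. We call $G$ *valid* if $\|\theta_h^\pi\|_{G_h}\le\beta$ for every policy $\pi$ and every $h\ge1$.

### B.1 Supporting Lemmas

**Lemma B.1 (Linear backups; cf. Weisz et al., 2023).** Let $h<j$, let $\pi,\pi'$ be policies, and let $f$ be any real function of the state. Then
$$(x,a)\mapsto\mathbb E_\pi\big[f(x_j)\,\Delta_j(x_j)^\top\theta_j^{\pi'}\mid x_h=x,\ a_h=a\big]$$
is linear in $\phi_h(x,a)$.

**Lemma B.2 (Gating).** If $G$ is valid, then $|Q_h^{\pi^G}-Q_h^\pi|\le H\alpha\beta\le K^{-3}$ for all $\pi\in\Pi$ and all $h$.

The remaining lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Section C.2.

**Lemma B.3 (Localization).** Let $\rho=8\gamma\sqrt{dR}$. Initially and after every screening:

1. There are at most $R$ probes per step, and $\pi^\dagger\in\Pi_{\rm loc}$.
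2. The set $\mathcal C_\ell$ has diameter at most $\rho$ in the $\Sigma_\ell$-norm.
3. The set $\mathcal C_\ell$ contains $\theta_\ell^*$. For every $\pi\in\Pi_{\rm loc}$, it also contains $\theta_\ell^\pi$ and, if $\ell\ge1$, the parameter $w_\ell$ of $\pi$.

Moreover, a policy $\mu$ that passes screening satisfies
$$\mathbb E_\mu\big[\max_a(\phi_\ell(x_\ell,a)^\top u)^2\big]\le2d\,\|u\|^2_{\Sigma_\ell}\quad\text{for all }u\text{ and }\ell. \tag{3}$$

In coarse mode, (3) holds for every policy by (1).

**Lemma B.4 (Weights).** If $G$ is valid, the weights computed in line 2(a) of Evaluate satisfy $\sum_hv_h(\mu)\le16$. In fine mode, also $v_h(\mu)\ge\mathbb E_{\mu^G}[X_h(\bar\pi)^2]$.

**Lemma B.5 (Cuts and termination).** In each call to Evaluate, $G$ stays valid and the list has at most $\kappa$ members. The call makes at most $L$ runs of its own and at most $L$ screenings.

**Lemma B.6 (Accuracy).** For every evaluated policy,
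$$|\hat J(\pi)-J(\pi)|\le\begin{cases}L/\sqrt N&\text{in coarse mode},\\13\sqrt{d\iota/n}+L\gamma/\sqrt N&\text{in fine mode}.\end{cases}$$

The dependencies are not circular. The coarse cases of Lemmas B.4–B.6 do not use Lemma B.3. That lemma uses only those coarse cases, and the fine cases then use it.

### B.2 Regret Analysis

**Proof of Theorem 4.1.** We work on $\mathcal E$. All the accuracies $\eta,\varepsilon$ are at least $K^{-1/2}$, so $2H\alpha$ is less than $1/32$ of each.

**The coarse sequence.** We claim that at every level $t$:

- (P1) $\Pi_t^c$ contains every $\pi\in\Pi$ with $\mathrm{gap}(\pi)\le2^{-t}$.
- (P2) $\mathrm{gap}(\pi\circ_h\pi_t^\circ)\le2^{1-t}$ for all $\pi\in\Pi_t^c$ and $0\le h\le H$.

Both hold at $t=0$. Assume them at level $t-1$ and put $\eta=2^{1-t}$. Since $\pi^\dagger\in\Pi^c_{t-1}$, Lemma B.6 gives $|\widehat{\mathrm{gap}}-\mathrm{gap}|\le\eta/16$ on $\Pi^c_{t-1}$. This proves (P1), and shows that each $\pi\in\Pi_t^c$ has gap at most $10\eta/16$.

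For such a $\pi$, the policy $\pi\circ_h\pi^\dagger$ has gap at most $11\eta/16$. It therefore lies in $\Pi^c_{t-1}$ and has $\widehat{\mathrm{gap}}\le3\eta/4$. So $\pi^\dagger$ is a feasible choice of $\pi_t^\circ$. Any feasible choice gives true gaps at most $13\eta/16$, which proves (P2).

**The fine sequence.** We claim that $\Pi_i^f$ contains $\pi^\dagger$ and has only policies with gap at most $2^{-i}$. This holds at $i=0$. In phase $i$, the policy $\pi^\dagger$ is evaluated by Lemma B.3, and every estimate has error at most $\varepsilon/16$ by Lemma B.6. Thus $|\widehat{\mathrm{gap}}-\mathrm{gap}|\le\varepsilon/8+2H\alpha$, and also $\widehat{\mathrm{gap}}(\pi^\dagger)\le\varepsilon/8+2H\alpha$. Hence $\pi^\dagger$ survives, and every survivor has gap at most $\varepsilon/2$.

We now sum the regret. Gating adds at most $K^{-3}$ per episode by Lemma B.2.

**Bounding the coarse calls of CPE.** The call with accuracy $\eta$ uses $O(L^3/\eta^2)$ episodes. Each has gap $O(\eta)$ by (P2), where the case $h=H$ covers $\pi$ itself. Since $1/\eta\le2^{i_{\max}-i_0}\le2\sqrt K/L^3$, the geometric sum over levels is $O(\sqrt K)$.

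**Bounding line 2 of the fine calls.** By (P1), $\Pi_i^f\subseteq\Pi_t^c$. By (P2), each run of length $N$ has gap $O(\min\{1,L^3\varepsilon\})$. There are at most $L$ such runs, and $N=O(L^{-4}\varepsilon^{-2}+L^6)$. Their regret is $O(1/\varepsilon+L^7)$ per phase, and $O(\sqrt K+L^8)$ in total.

**Bounding the screenings.** Each phase has at most $L$ screenings. At most $\kappa$ screenings fail over the whole execution, and each failure uses $O(L^{15})$ episodes. The total is $O(L^{16})$ episodes.

**Bounding line 3 of the fine calls.** In phase $i$, this line uses at most $\min\{K,\kappa n\}$ episodes, each with gap $O(2^{-i})$. The total is
$$O\Big(\sum_i\min\{2^{-i}K,\ 2^i\kappa d\iota\}+L^8\Big)=O\big(\sqrt{\kappa d\iota K}+L^8\big)=O\big(d\iota\sqrt{HK}+L^8\big).$$

Finally, line 3 of CPE costs at most $K2^{-i_{\max}}\le\sqrt K$. Adding these terms and multiplying by $H$ proves the theorem. ∎

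## C Proof of Supporting Lemmas

### C.1 Proof of Lemmas B.1 and B.2

For Lemma B.1, scale $f$ so that $|f|\le1$. Write $\Delta_j(x)=\phi_j(x,a(x))-\phi_j(x,a'(x))$. Let $\pi^\pm$ follow $\pi$ before step $j$ and $\pi'$ after it. At step $j$, let it choose $a(x)$ with probability $(1\pm f(x))/2$ and $a'(x)$ otherwise. Then
$$V_j^{\pi^+}-V_j^{\pi^-}=f\,\Delta_j^\top\theta_j^{\pi'}.$$
So the function in the lemma equals $Q_h^{\pi^+}-Q_h^{\pi^-}$, which is linear.

For Lemma B.2, telescoping gives
$$Q_h^{\pi^G}(x,a)-Q_h^\pi(x,a)=\mathbb E_{\pi^G}\Big[\sum_{j>h}\big(Q_j^\pi(x_j,a_j)-V_j^\pi(x_j)\big)\ \Big|\ x_h=x,\ a_h=a\Big].$$
A summand vanishes at an active state. At an inactive state, its absolute value is at most $\alpha\|\theta_j^\pi\|_{G_j}\le\alpha\beta$. ∎

### C.2 The Event $\mathcal E$

For each run, consider those of the following scalar statistics that apply to it:

- the coordinates of the integrands of $\Sigma_h^{-1/2}m_h$ and $\Sigma_\ell^{-1/2}p_{h\ell}$;
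- the entries of $\chi_hZ_{j\ell s}\psi_j\psi_j^\top$, of $C_\ell(x_\ell)$, and of the integrand of $\hat b$;
- $X_h(\bar\pi)$, $X_h(\bar\pi)^2$, and $X_h(\pi)-X_h(\bar\pi)$ for $\pi\in\Pi$.

These statistics are fixed before the run, and there are at most $K|\Pi|$ of them. There are at most $K$ runs. Lemma D.2 and a union bound show that, with probability at least $1-\delta/2$, every such statistic $F$ on a completed run of length $N'$ satisfies
$$|\hat{\mathbb E}F-\mathbb EF|\le\sqrt{2\kappa\,\mathbb E[F^2]/N'}+2\kappa\sup|F|/N'. \tag{4}$$

For line 3 of each fine call, also define
$$W_h=\Lambda_h^{-1/2}\sum_i\frac{\hat m_h(\mu_i)}{v_h(\mu_i)}\,(\hat{\mathbb E}_i-\mathbb E_{\mu_i^G})[X_h(\bar\pi)].$$
Given the history before that line, each coordinate of $W_h$ is a sum of independent centered variables. There are at most $K$ such coordinates in all. With probability at least $1-\delta/2$, each obeys Lemma D.2 with $t=3\iota$. Let $\mathcal E$ be the intersection of these two events.

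We record two consequences. First, under (3), each coordinate of the normalized integrands of $m$ and $p$, and each entry of $\chi_hZ\psi\psi^\top$, has second moment at most $2d$. Each is bounded by $\lambda^{-1/2}\le\sqrt N$. By (4), its error is at most $4\kappa/\sqrt N$. Hence, in every run of line 2 of Evaluate,
$$\|\hat m_h-m_h\|_{\Sigma_h^{-1}}\le\zeta,\quad\|\hat p_{h\ell}-p_{h\ell}\|_{\Sigma_\ell^{-1}}\le\zeta,\quad\big\|(\hat{\mathbb E}-\mathbb E)[\chi_hZ\psi\psi^\top]\big\|\le\zeta. \tag{5}$$

Second, in Screen, both $\hat S_\ell$ and $\hat b$ are within $\gamma^2$ of their means in norm.

### C.3 Proof of Lemma B.3

If $\mu$ passes, then $\mathbb E_\mu[C_\ell(x_\ell)]\preceq\hat S_\ell+\gamma^2I\preceq2\Sigma_\ell$. Together with (2), this gives (3).

A failure at step $\ell$ at least doubles $\det\Sigma_\ell$. Since $\|\hat S_\ell\|\le1$, the number $k$ of failures at that step satisfies $2^k\le(1+K/\gamma^2)^d$. So $k\le R$.

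Consider one failure. Let $D$ be the law of $(x_\ell,a_\ell)$ under the new probe, and let $S=\mathbb E_D[\phi_\ell\phi_\ell^\top]$, which is the mean of $\hat S_\ell$. The coarse estimates have error at most $\gamma^2$. Therefore $\pi^\dagger$ survives line 3. Every survivor $\pi$, and also the best-estimated policy, satisfies $\mathbb E_D[Q_\ell^*-Q_\ell^\pi]\le6\gamma^2$. The integrand is nonnegative, so
$$\|S(\theta_\ell^*-\theta_\ell^\pi)\|=\big\|\mathbb E_D[\phi_\ell\,(Q_\ell^*-Q_\ell^\pi)]\big\|\le6\gamma^2.$$
In particular, $\|\hat b-S\theta_\ell^*\|\le7\gamma^2$. For $\theta$ equal to $\theta_\ell^*$, to $w_\ell^\dagger$, or to a survivor's $\theta_\ell^\pi$, we get
$$\|\hat S_\ell\theta-\hat b\|\le\sqrt d\gamma^2+13\gamma^2+\alpha\le15\sqrt d\gamma^2.$$
This proves the containments, and shows that $\pi^\dagger$ survives line 5.

For $\theta,\theta'\in\mathcal C_\ell$, each stored matrix satisfies
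$$\|\theta-\theta'\|^2_{\hat S_\ell}\le\|\theta-\theta'\|\,\|\hat S_\ell(\theta-\theta')\|\le60d\gamma^2.$$
Hence $\|\theta-\theta'\|^2_{\Sigma_\ell}\le4d\gamma^2+60Rd\gamma^2\le\rho^2$. ∎

### C.4 Proof of Lemma B.4

The coarse case is immediate. In fine mode, take expectations under $\mu^G$ and put
$$\xi_j=r_j+V_{j+1}^*(x_{j+1})-Q_j^*(x_j,a_j),\qquad A_j=V_j^*(x_j)-Q_j^*(x_j,a_j)\ge0.$$
Given the history through $(x_j,a_j)$, the sum $\sum_{k\ge j}A_k$ has mean at most one. Therefore $\mathbb E(\sum_jA_j)^2\le2\,\mathbb E\sum_jA_j\le2$. The $\xi_j$ are martingale differences with sum $\sum_jr_j+\sum_jA_j-J(\pi^*)$. The return has standard deviation at most $1/2$, so
$$\sum_j\mathbb E\xi_j^2\le(1/2+\sqrt2)^2\le4.$$

Write $\bar Q_h=\phi_h^\top\bar\theta_h$ and $\bar V_h=\max_a\bar Q_h$. Then
$$X_h(\bar\pi)=\chi_h\sum_{j=h}^{\tau_h-1}\xi_j-\chi_h\sum_{h<j<\tau_h}A_j+\chi_h(\bar V_{\tau_h}-V^*_{\tau_h})(x_{\tau_h})-\chi_h(\bar Q_h-Q_h^*)(x_h,a_h).$$
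We bound the four terms in the norm $(\sum_h\mathbb E[F_h^2])^{1/2}$.

- The intervals $[h,\tau_h)$ with $\chi_h=1$ partition the steps, and the interval containing $j$ is known at step $j$. By orthogonality, the first term has norm $(\sum_j\mathbb E\xi_j^2)^{1/2}\le2$.
- At inactive states $A_j\le\alpha\beta$. So the second term has norm at most $H\alpha\beta$.
- Each step equals $\tau_h$ for at most one active $h$. By (3) and Lemma B.3, each of the last two terms has norm at most $\rho\sqrt{2d(H+1)}$.

The total is at most $3$, so $\sum_h\mathbb E[X_h(\bar\pi)^2]\le9$. Also $|X_h(\bar\pi)|\le3\sqrt d$ and $N\ge L^6$. By (4), each empirical second moment has error at most $1/(H+1)$. Both claims follow. ∎

### C.5 Proof of Lemma B.5

**Length of the list.** Each addition multiplies $\prod_h\det\Lambda_h$ by
$$\prod_h\Big(1+\|\hat m_h(\pi)\|^2_{\Lambda_h^{-1}}\big/v_h(\pi)\Big)>2.$$
With an empty list, $\Lambda_h\succeq\zeta^2\lambda I\succeq K^{-2}I$. Each added matrix has norm at most $H+1\le K$, and there are at most $K$ additions. So the length $k$ satisfies $2^k\le(1+K^4)^{d(H+1)}$, which gives $k\le\kappa$.

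Since $\sum_ic_{ih}^2v_h(\mu_i)\le\|y_h\|^2_{\Lambda_h}$, Cauchy–Schwarz yields
$$\sum_h\|y_h\|_{\Lambda_h}\le4\quad\Longrightarrow\quad1+\sum_{h,i}|c_{ih}|\le B. \tag{6}$$
For such vectors, (5) gives
$$\|\widehat{\mathrm{res}}_\ell-\mathrm{res}_\ell\|_{\Sigma_\ell^{-1}}\le B\zeta. \tag{7}$$

We prove validity by induction over the cuts. Suppose $G$ is valid and line 2(c) makes a cut.

**The mean features are covered.** The test in line 2(b) failed, so Lemma B.4 and Cauchy–Schwarz give $\sum_h\|y_h\|_{\Lambda_h}\le4$. By the definition of $y_h$,
$$\hat m_h(\pi)-\sum_ic_{ih}\hat m_h(\mu_i)=\zeta^2\Sigma_hy_h.$$
The $\Sigma_h^{-1}$-norm of this vector is at most $\zeta\|y_h\|_{\Lambda_h}\le4\zeta$. By (5) and (6),
$$E_h:=m_h(\pi)-\sum_ic_{ih}m_h(\mu_i)\quad\text{satisfies}\quad\|E_h\|_{\Sigma_h^{-1}}\le2B\zeta. \tag{8}$$
The same two inequalities give $\|\hat M-M\|\le B\zeta$ for all the matrices of Section 3.3.

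**Some matrix is large.** Let $\sigma$ be the largest of the norms $\|\hat M_{hj\ell s}\|$, and put
$$D_{h\ell}=p_{h\ell}(\pi,\pi)-\sum_ic_{ih}\,p_{h\ell}(\mu_i,\pi).$$
All gated policies take the same actions strictly between $h$ and $\tau_h$. Hence coordinate $s$ of $\Sigma_\ell^{-1/2}D_{h\ell}$ equals $\nu_h[\mathbf 1\{\tau_h=\ell\}Y_{\ell s}]$.

On every trajectory,
$$\mathbf 1\{\tau_h=\ell\}Y_{\ell s}=\sum_{j=h+1}^\ell Z_{j\ell s}.$$
Indeed, both sides vanish if step $\ell$ is inactive. Otherwise, the last active step strictly between $h$ and $\ell$, if there is one, cancels the term $j=\ell$.

Also, $Z_{j\ell s}\ne0$ implies $\|\psi_j(x_j)\|=1$. So $\nu_h[Z_{j\ell s}]=\operatorname{tr}M_{hj\ell s}$, and
$$\|D_{h\ell}\|_{\Sigma_\ell^{-1}}\le d^{3/2}H(\sigma+B\zeta).$$

Each active step $\ell\ge1$ has exactly one active predecessor, so $m_\ell(\pi)=\sum_{h<\ell}p_{h\ell}(\pi,\pi)$. Also $m_0(\pi)=\phi_0$. It follows that
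$$\mathrm{res}_\ell=-E_\ell+\sum_{h<\ell}D_{h\ell}.$$
The vectors $y_h$ do not certify $\pi$. By (7) and (8), we must therefore have $\omega<d^{3/2}H^2(\sigma+4B\zeta)$. The definition of $\omega$ now gives
$$\sigma\ge5\sqrt{Rd}\,\beta B\zeta. \tag{9}$$

**The cut is correct.** Fix the indices $h,j,\ell,s$ chosen by the algorithm, and drop them from $M$, $Z$ and $Y$. Let $\theta=\theta_j^{\pi'}$ for an arbitrary policy $\pi'$. Define
$$F(x,a)=\mathbb E_{(\pi^\circ)^G}\Big[Z\,\big(e^\top\psi_j(x_j)\big)\big(\psi_j(x_j)^\top G_j^{1/2}\theta\big)\ \Big|\ x_h=x,\ a_h=a\Big].$$
By the Markov property, we may replace $Z$ by its conditional mean given $x_j$. At active states,
$$\psi_j^\top G_j^{1/2}\theta=\Delta_j^\top\theta\big/\|\Delta_j\|_{G_j^{-1}}.$$
So Lemma B.1 applies, and $F=\phi_h^\top u$ for some $u$. Validity gives $|F|\le\beta/\sqrt\lambda$. By (1), $\lambda\|u\|^2\le d\beta^2$.

In fine mode, consider a probe at step $h$ with second-moment matrix $S$. This probe followed by $(\pi^\circ)^G$ has passed screening. Under that policy, Jensen's inequality and (3) give
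$$u^\top Su\le\beta^2\,\mathbb E[Y^2]\le2d\beta^2.$$
There are at most $R$ such probes, and each stored estimate is at most $S+\lambda I$. Thus, in either mode,
$$\|u\|^2_{\Sigma_h}\le(R+1)d\beta^2+2Rd\beta^2\le4Rd\beta^2.$$

All the policies in $\nu_h$ follow $(\pi^\circ)^G$ after step $h$. Hence $e^\top MG_j^{1/2}\theta=u^\top E_h$. Since $\hat Me=\pm\sigma e$, (8) gives
$$\sigma|g^\top\theta|=|e^\top\hat MG_j^{1/2}\theta|\le|u^\top E_h|+B\zeta\beta\le5\sqrt{Rd}\,\beta B\zeta.$$
By (9), we conclude that
$$|g^\top\theta_j^{\pi'}|\le1\quad\text{for every policy }\pi'. \tag{10}$$

**There are few cuts.** Since $\|g\|_{G_j^{-1}}=1$, a cut doubles $\det G_j$. To bound the Euclidean norm of $g$, write $g=\pm\sigma^{-1}G_j^{1/2}\hat Me$. We have $\|G_j^{1/2}\psi_j\|\le2/\alpha$ and $|Z|\le\lambda^{-1/2}$. By (6) and (9),
$$\|g\|\le\frac{2B}{\alpha\sigma\sqrt\lambda}\le\frac1{\alpha\zeta\sqrt\lambda}\le K^5.$$
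After $k\le K$ cuts at step $j$, we thus have $2^k\le(1+K^{11})^d$, so $k\le R$. By (10), $\|\theta_j^{\pi'}\|^2_{G_j}\le d+R=\beta^2$. This completes the induction.

**Counting runs.** Cuts and failed screenings empty the list at most $2\kappa$ times. Between two such events there are $O(H\kappa)$ runs and screenings. Each total is $O(H\kappa^2)\le L$. ∎

### C.6 Proof of Lemma B.6

Fix an evaluated policy $\pi$ and its certificate. Put $u_h=\theta_h^{\pi^G}-\bar\theta_h$.

The policies $\mu_i^G$ and $\pi^G$ agree at inactive states. So if $\bar\theta$ is replaced by $\theta^{\pi^G}$, the Bellman equation gives $X_h(\pi)$ mean zero under $\mu_i^G$. Subtracting this identity,
$$\mathbb E_{\mu_i^G}[X_h(\pi)]=m_h(\mu_i)^\top u_h-\sum_{\ell>h}p_{h\ell}(\mu_i,\pi)^\top u_\ell.$$
Multiplying by $c_{ih}$ and summing gives
$$\hat J(\pi)-J(\pi^G)=\sum_\ell u_\ell^\top\mathrm{res}_\ell+\sum_{h,i}c_{ih}\,(\hat{\mathbb E}_i-\mathbb E_{\mu_i^G})[X_h(\pi)]. \tag{11}$$
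This identity does not require any backup of an estimate to be linear. By (7) and Definition 3.1,
$$\|\mathrm{res}_\ell\|_{\Sigma_\ell^{-1}}\le2\omega=O\big(d^{11/2}H^4\iota^{5/2}/\sqrt N\big).$$

**Coarse mode.** Here $\|u_\ell\|_{\Sigma_\ell}\le\sqrt d$, $n=N$, and $X_h(\pi)=X_h(\bar\pi)\in[0,1]$. By (4), (6), (11) and Lemma B.2, the error is at most
$$2(H+1)\sqrt d\,\omega+B\zeta+K^{-3}\le L/\sqrt N.$$

**Fine mode: bias.** We have $\|\Sigma_\ell\|\le R+1$. By (1) and Lemmas B.2 and B.3,
$$\|u_\ell\|_{\Sigma_\ell}\le\rho+\sqrt{(R+1)d}\,K^{-3}\le2\rho.$$
The first sum in (11) and the gating error together contribute at most
$$4(H+1)\rho\omega+K^{-3}\le L\gamma/\sqrt N.$$

**Fine mode: noise.** Split $X_h(\pi)$ into $X_h(\bar\pi)$ and $X_h(\pi)-X_h(\bar\pi)$.

The first part contributes $\sum_hy_h^\top\Lambda_h^{1/2}W_h$. By Lemma B.4, the conditional covariance of $W_h$ is at most $I/n$. Also $\|\Lambda_h^{-1/2}\hat m_h(\mu_i)\|\le\sqrt{v_h(\mu_i)}$, so each episode's summand has norm at most $6\sqrt{d(H+1)}/n$. Since $n\ge L^6$, each coordinate of $W_h$ is at most $3\sqrt{\iota/n}$ in absolute value on $\mathcal E$. This part is therefore at most
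$$\sum_h\|y_h\|_{\Lambda_h}\|W_h\|\le12\sqrt{d\iota/n}.$$

For the second part, let $w$ be the parameter of $\pi$. Since $\pi$ is greedy for $w$ and $\bar\pi$ is greedy for $\bar\theta$,
$$0\le\big(\phi_\ell^{\bar\pi}(x)-\phi_\ell^\pi(x)\big)^\top\bar\theta_\ell\le2\max_a\big|\phi_\ell(x,a)^\top(\bar\theta_\ell-w_\ell)\big|.$$
By (3) and Lemma B.3, $X_h(\pi)-X_h(\bar\pi)$ has second moment at most $8dH\rho^2$. It is bounded by $2\sqrt d$. By (4) and (6), this part is at most
$$B\Big(4\rho\sqrt{dH\kappa/n}+4\sqrt d\,\kappa/n\Big)\le1/\sqrt n,$$
where we used $\gamma=L^{-3}$ and $n\ge L^6$. Adding the three contributions proves the lemma. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Kiefer and Wolfowitz, 1960).** Every nonempty finite set $\mathcal X\subset\mathbb R^d$ supports a distribution $q$ such that $S=\mathbb E_{x\sim q}[xx^\top]$ satisfies $xx^\top\preceq dS$ for all $x\in\mathcal X$.

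Applied to the features at one state, this gives (2). Applied to all features at one step, followed by the map $x\mapsto(dS)^{-1/2}x$ on their span, it gives (1).

**Lemma D.2 (Bernstein's inequality).** Let $U_1,\dots,U_n$ be independent centered variables with $|U_i|\le b$ and total variance $V$. For every $t>0$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_iU_i\Big|\le\sqrt{2Vt}+\tfrac23bt.$$
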